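\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\degns}{\deg_{\mathrm{NS}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Nullstellensatz Certificates\\ for Syndrome Exclusion in LDPC Codes:\\ Short Proofs by Interpolation and Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that every nonempty set of at most $t$ columns of a parity-check matrix violates more than $b$ checks. Aliasgari, Khodaiemehr and Bagheri compared two polynomial encodings of this property over the rationals. Their local encoding has explicit Nullstellensatz certificates of degree at most $t+b+K+1$, where $K$ is logarithmic in the largest check degree. Their counting encoding needs degree at least $M+1$ when $M$ column sets satisfy four planting conditions. We give short self-contained proofs of both theorems, with the same hypotheses and constants, including the bound on certificate size. The upper bound follows by interpolating the reciprocal of a violated parity equation. The lower bound follows by averaging a certificate and counting the roots of a polynomial in one variable. Averaging with two parameters also replaces the code-specific constructions behind the linear separation, at the cost of a smaller constant. It shows that the counting degree is at least linear in the block length, for all $t\ge1$ and $b\ge0$, whenever column weights and check degrees are bounded and every column shares a check with another column. No proof uses a computer.
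\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ow-weight} codewords and small trapping sets of a low-density parity-check (LDPC) code are both small sets of columns that violate few checks~\cite{richardson03}. Write $\Phi(S)$ for the number of checks of a binary matrix $H$ that contain an odd number of columns of $S$. The syndrome-exclusion problem is to rule out every $S$ with
\begin{equation}
1\le|S|\le t,\qquad \Phi(S)\le b.\label{eq:problem}
\end{equation}
The case $b=0$ says that the minimum distance exceeds $t$.

Once~\eqref{eq:problem} is written as a system $E$ of rational polynomials, its infeasibility can be proved by a Nullstellensatz certificate~\cite{beame96}, that is, a polynomial identity
\begin{equation}
1=\sum_{g\in E}f_g\,g .\label{eq:ns}
\end{equation}
Aliasgari, Khodaiemehr and Bagheri~\cite{akb26} showed that the degree needed in~\eqref{eq:ns} can be bounded for one natural choice of $E$ and linear in the block length for another. This separation rests on two main theorems: an upper bound for their \emph{local encoding}~\cite[Th.~7]{akb26} and a lower bound for their \emph{counting encoding}~\cite[Th.~14]{akb26}. We reprove both in full and then give a shorter route to the separation itself.

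\subsection{The Original Proofs}
The upper bound in~\cite{akb26} is obtained by manipulating polynomial identities. It uses (i)~an absorption lemma for truncated support indicators; (ii)~a parity inverse with explicit remainders; (iii)~a telescoping sum; and (iv)~two four-term identities, whose eight products are bounded one at a time. Tightness is checked by computer.

The lower bound is obtained by duality. A knapsack functional is defined and verified through a binomial recurrence, and is then pulled back along a ring homomorphism in eight steps. To reach linear bounds on specific codes, a linear side condition is solved family by family, using adjacent columns, $6$-cycles, codewords, induced paths or stars. We know of no other proofs of these theorems.

\subsection{Contributions}
\begin{enumerate}
\item \emph{Local certificates by interpolation} (Section~\ref{sec:local}). We prescribe the multipliers by their values on a finite set, where the certificate identity is evident. One reduction rule then replaces steps (i)--(iv) and also gives the size bound (Theorem~\ref{thm:local}). A $2\times3$ matrix shows tightness by hand at $(t,b)=(1,0)$ and $(2,0)$, the two cases computed in~\cite{akb26} (Proposition~\ref{prop:tight}).
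\item \emph{Planting by averaging} (Section~\ref{sec:planting}). A certificate of degree at most $M$ averages to a univariate identity that holds at $M+1$ points, hence everywhere, and yet fails at one rational point (Theorem~\ref{thm:plant}). No functional has to be constructed or verified.
\item \emph{A uniform linear separation} (Section~\ref{sec:sep}). With two parameters, the side condition is replaced by the fact that two nonparallel lines meet (Theorem~\ref{thm:pairs}). This gives a linear lower bound for all matrices of bounded column weight and check degree in which every column shares a check with another (Corollary~\ref{cor:sep}). It also shows that the counting degree grows for projective planes over finite fields (Proposition~\ref{prop:plane}), a case left open in~\cite[Sec.~XI]{akb26}.
\end{enumerate}

\subsection{Positioning and Scope}
The two encodings and the statements of Theorems~\ref{thm:local} and~\ref{thm:plant} are due to~\cite{akb26}. So are the ideas of inverting an odd parity expression, of holding the counters and selectors constant, and of planting pairs of columns. Our multipliers for the parity generators turn out to equal those of~\cite{akb26}. Likewise, averaging and then evaluating at a rational point reproduces its functional, whose description as an average for attainable targets is noted after~\cite[Lemma~12]{akb26}. What we simplify is the proof that these objects work. The statements of Section~\ref{sec:sep} are, to our knowledge, new.

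We assume no result of~\cite{akb26}. We do not revisit its mixed encodings, its limits on pullbacks or its numerical examples. The field is $\Q$ throughout.

\subsection{Related Work}
Both of our tools are standard, and we prove the forms we need. Interpolation on downward-closed subsets of the cube is familiar from work on Hilbert functions and vanishing ideals~\cite{moran15}, \cite[Lemma~A.6]{mastrolilli26}; its full-cube form appears in~\cite[Prop.~5]{akb26}. Sorting assignments by a violated constraint is the usual way to turn a decision tree into a certificate.

The averaging lemma is Minsky--Papert symmetrization~\cite{minsky69}; see~\cite[Cor.~2.13]{sherstov19} for larger alphabets. Knapsack lower bounds go back to~\cite{ips99,grigoriev01}, and Forbes, Shpilka, Tzameret and Wigderson~\cite{fstw16} derive them by treating multipliers as functions on the cube. The closest precedent for Section~\ref{sec:planting} is the work of Potechin~\cite{potechin17}, who passes from integer to fractional parameters by interpolation in knapsack and other symmetric problems.

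\section{Problem Formulation and Encodings}\label{sec:prelim}

\subsection{Parity Generators}
Let $H\in\F_2^{m\times n}$, $t\ge1$ and $b\ge0$. Check $j$ contains a set $N(j)$ of $d_j$ columns. It is \emph{odd on} $S$ if $|N(j)\cap S|$ is odd. Put
\[
K_j=\lceil\log_2(\lfloor d_j/2\rfloor+1)\rceil,\quad K=\max_jK_j,\quad d_{\max}=\max_jd_j,\quad N_t(n)=\sum_{s=0}^t\binom ns .
\]
Thus $K_j$ is the number of binary digits of $\lfloor d_j/2\rfloor$, and $2^K\le\max\{1,d_{\max}\}$.

Both encodings use variables $x_i$ for $i\in[n]$, and $u_j$ and $q_{j,\nu}$ for $j\in[m]$ and $0\le\nu<K_j$. We call the $q_{j,\nu}$ the \emph{quotient bits} of check $j$. Both encodings contain the Boolean axiom $v^2-v$ of each of these variables and the parity generators
\[
L_j=\sum_{i\in N(j)}x_i-u_j-2Q_j,\qquad\text{where } Q_j=\sum_{\nu<K_j}2^\nu q_{j,\nu}.
\]
We write $x_T=\prod_{i\in T}x_i$ and $u_R=\prod_{j\in R}u_j$, and $\mathbf 1_S$ for the indicator vector of $S$.

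\subsection{The Local and Counting Encodings}
The remaining generators of the local encoding $E^{\loc}_{t,b}(H)$ are
\[
P_t=\sum_{T\subseteq[n],\ |T|\le t}(-1)^{|T|}x_T
\]
and the \emph{obstructions}, namely all $x_T$ with $|T|=t+1$ and all $u_R$ with $|R|=b+1$.

The counting encoding $E^{\cnt}_{t,b}(H)$ instead has two counter variables $W,U$, selector variables $y_0,\dots,y_t,z_0,\dots,z_b$, the Boolean axioms of the selectors, and the generators
\[
\begin{aligned}
&W-\textstyle\sum_ix_i,\qquad W-\sum_\ell\ell y_\ell,\qquad \sum_\ell y_\ell-1,\qquad y_0,\\
&U-\textstyle\sum_ju_j,\qquad U-\sum_\ell\ell z_\ell,\qquad \sum_\ell z_\ell-1 .
\end{aligned}
\]

\subsection{Certificates and Their Degree}
The degree of the certificate~\eqref{eq:ns} is $\max_g\deg(f_gg)$. We write $\degns(E)$ for the least degree of a certificate for $E$, and put $\degns(E)=\infty$ if there is none.

\section{Constructive Local Certificates}\label{sec:local}

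\subsection{Standard Polynomials}
Let $\Omega$ be the set of Boolean points $(x,u,q)$ in which $x$ has at most $t$ ones and $u$ has at most $b$ ones. The Boolean axioms and the obstructions vanish on $\Omega$. Call a monomial \emph{standard} if it is multilinear and divisible by no obstruction, and call a polynomial standard if all its monomials are.

\begin{lemma}[Interpolation]\label{lem:interp}
Every function $\Omega\to\Q$ is given by exactly one standard polynomial.
\end{lemma}
\begin{IEEEproof}
Associate with a point of $\Omega$ the product of the variables that equal one there. This is a bijection onto the standard monomials. The monomial of $p$ has value one at $p'$ if $p\le p'$ coordinatewise, and value zero otherwise. So the evaluation matrix, ordered by Hamming weight, is triangular with unit diagonal.
\end{IEEEproof}

\subsection{The Upper Bound}
\begin{theorem}[Local certificate {\cite[Th.~7]{akb26}}]\label{thm:local}
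Let $1\le t\le n$ and $b\ge0$, and assume that~\eqref{eq:problem} has no solution.
\begin{enumerate}
\item[(a)] $E^{\loc}_{t,b}(H)$ has a rational certificate of degree at most $t+b+K+1$.
\item[(b)] This certificate can be written out explicitly, visiting each support of size at most $t$ once and computing no Gr\"obner basis. Even before like terms are merged, the total number of monomials in its multipliers is at most
\begin{equation}
(b+1)(2d_{\max}+K+3)\,2^{K+t}N_t(n),\label{eq:size}
\end{equation}
which is $O(n^t)$ when $t$, $b$ and $d_{\max}$ are fixed.
\item[(c)] No certificate for $E^{\loc}_{t,b}(H)$ has degree less than $t$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) At a point of $\Omega$ with $x\ne0$, more than $b$ checks are odd on the support of $x$, while at most $b$ have $u_j=1$. \emph{Select} the first odd check $j$ with $u_j=0$. At this point $L_j$ is an odd integer, so it is nonzero. When $x=0$, select no check.

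Let $f_j$ be the standard polynomial that equals $1/L_j$ where $j$ is selected and $0$ elsewhere on $\Omega$. These values do not depend on the quotient bits of other checks. By uniqueness, setting those bits to zero does not change $f_j$, so they do not occur in it. Hence $\deg f_j\le t+b+K$. For $|S|\le t$, the value $P_t(\mathbf 1_S)=\sum_{T\subseteq S}(-1)^{|T|}$ is $1$ if $S=\emptyset$ and $0$ otherwise. Therefore
\begin{equation}
P_t+\sum_jf_jL_j=1\qquad\text{on }\Omega.\label{eq:onomega}
\end{equation}

The polynomial $P_t$ is standard. Each term in the expansion of $f_jL_j$ is a scalar multiple of $\mu v$, where $\mu$ is a monomial of $f_j$ and $v$ is a variable of $L_j$. If $\mu v$ is not standard, make one \emph{correction}, with the same scalar:
\begin{itemize}
\item if $v$ divides $\mu$, subtract $(\mu/v)(v^2-v)$, which leaves $\mu$;
\item otherwise $\mu v$ is a monomial times an obstruction; subtract it.
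\end{itemize}
Each correction is a monomial multiple of a generator, has degree at most $t+b+K+1$, and vanishes on $\Omega$. The corrected left side of~\eqref{eq:onomega} is standard and equals $1$ on $\Omega$. By Lemma~\ref{lem:interp} it is the polynomial $1$. This is the certificate.

(b) M\"obius inversion in the variables $x$ gives
\begin{equation}
f_j=\sum_{S\subseteq T\subseteq[n],\ |T|\le t}(-1)^{|T\setminus S|}\,x_T\,f_j(\mathbf 1_S,u,q).\label{eq:mobius}
\end{equation}
The set $S=\emptyset$ contributes nothing. For $S\ne\emptyset$, only the first $b+1$ odd checks $j_1<\dots<j_{b+1}$ of $S$ can be selected, and the selection rule gives
\begin{equation}
f_j(\mathbf 1_S,u,q)=u_{j_1}\cdots u_{j_{\ell-1}}\,(1-u_j)\,\varphi\qquad\text{for }j=j_\ell .\label{eq:explicit}
\end{equation}
Here $\varphi$ is the multilinear interpolant of $1/(|N(j)\cap S|-2Q_j)$ in the $K_j$ quotient bits of $j$. The factor $1-u_j$ is omitted for $\ell=b+1$, where it is redundant on $\Omega$. Formulas~\eqref{eq:mobius} and~\eqref{eq:explicit}, with the corrections made term by term, produce the certificate one support $S$ at a time.

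A triple $(S,T,\ell)$ contributes at most $2\cdot2^{K_j}$ terms to $f_j$, where $j=j_\ell$. Each of the $d_j$ variables $x_i$ of $L_j$ causes at most one correction per term. Each of the other $K_j+1$ variables of $L_j$ causes at most $2^{K_j}$ corrections: for $\ell\le b$ only the terms that it divides need one, and for $\ell=b+1$ there are at most $2^{K_j}$ terms in all. So a triple costs at most $(2d_j+K_j+3)2^{K_j}$ monomials. There are fewer than $(b+1)2^tN_t(n)$ triples, because $S\neq\emptyset$. This leaves room in~\eqref{eq:size} for the multiplier $1$ of $P_t$.

(c) Every generator other than $P_t$ vanishes at the origin. So every certificate uses $P_t$, which has degree $t$.
\end{IEEEproof}

\subsection{Tightness}
The following example takes the place of the computations in~\cite[Prop.~9]{akb26}.

\begin{proposition}[Equality can hold]\label{prop:tight}
Let $H=\begin{psmallmatrix}1&1&0\\0&1&1\end{psmallmatrix}$, so that $K=1$. Then $\degns(E^{\loc}_{t,0}(H))=t+2$ for $t\in\{1,2\}$.
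\end{proposition}
\begin{IEEEproof}
The only nonzero codeword is $111$, so Theorem~\ref{thm:local} gives the upper bound. For Boolean $x$ of weight between $1$ and $t$, put $u=0$ and $q_{j,0}=\frac12\sum_{i\in N(j)}x_i$. All generators vanish at this point except the axioms $q_{j,0}^2-q_{j,0}$ of the odd checks, which equal $-\frac14$. A certificate of degree at most $t+1$ would thus give polynomials $h_1(x),h_2(x)$ of degree at most $t-1$ whose sum over the odd checks of $x$ is $1$.

The points $100$, $001$ and $010$ have odd checks $\{1\}$, $\{2\}$ and $\{1,2\}$. For $t=1$ the $h_j$ are constants, and $h_1=h_2=h_1+h_2=1$ is impossible. For $t=2$ they are affine. Average the equation of each point with that of its complement, which has the same odd checks. This gives the same three equations for the values of $h_1$ and $h_2$ at $(\frac12,\frac12,\frac12)$.
\end{IEEEproof}

\section{The Generalized Planting Theorem}\label{sec:planting}

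\subsection{Evaluation and Averaging}
Fix $c\in\{1,\dots,t\}$ and $\beta\in\{0,\dots,b\}$. For any $S\subseteq[n]$ define a point $p(S)$ as follows. Put $x=\mathbf 1_S$, and let $u_j,q_{j,0},q_{j,1},\dots$ be the binary digits of $|N(j)\cap S|$, lowest first. Put $W=c$, $U=\beta$ and $y_c=z_\beta=1$, and set the other selectors to zero.

All generators of $E^{\cnt}_{t,b}(H)$ vanish at $p(S)$, except possibly $W-\sum_ix_i$ and $U-\sum_ju_j$. In a certificate of degree at most $D$, the multipliers $f_W,f_U$ of these two generators have degree at most $D-1$, and
\begin{equation}
1=(c-|S|)\,f_W(p(S))+(\beta-\Phi(S))\,f_U(p(S))\qquad\text{for all }S\subseteq[n].\label{eq:eval}
\end{equation}
We average this equation over supports with the same size and the same $\Phi$. The planting theorem needs only the case $r=1$ of the next lemma.

\begin{lemma}[Symmetrization~\cite{minsky69}]\label{lem:avg}
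Let $0\le e\le M$, and let $F:\{0,\dots,r\}^M\to\Q$ be a sum of functions that each depend on at most $e$ positions. The mean of $F$ over the words with exactly $a_\sigma$ letters $\sigma$, for $1\le\sigma\le r$, is given by a polynomial in $a_1,\dots,a_r$ of total degree at most $e$.
\end{lemma}
\begin{IEEEproof}
By linearity we may take $F$ to be the indicator that $e$ given positions carry given letters, $e_\sigma$ of which are $\sigma$. Its mean is $(a_0)_{e_0}\cdots(a_r)_{e_r}/(M)_e$, where $a_0=M-a_1-\dots-a_r$ and $(a)_e=a(a-1)\cdots(a-e+1)$.
\end{IEEEproof}

\subsection{The Lower Bound}
\begin{theorem}[Generalized planting {\cite[Th.~14]{akb26}}]\label{thm:plant}
Let $t\ge1$, $b\ge0$, $M\ge1$ and $O\subseteq[n]$. Let $A_1,\dots,A_M$ be disjoint nonempty subsets of $[n]\setminus O$, and assume:
\begin{enumerate}
\item[(R1)] no check meets two of the sets $A_v$;
\item[(R2)] all $A_v$ have the same size $k$;
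\item[(R3)] all differences $\Phi(O\cup A_v)-\Phi(O)$ have the same value $\lambda$;
\item[(R4)] $k(\Phi(O)-\beta)=\lambda(|O|-c)$ for some $c\in\{1,\dots,t\}$ and $\beta\in\{0,\dots,b\}$.
\end{enumerate}
Then $\degns(E^{\cnt}_{t,b}(H))\ge M+1$.
\end{theorem}
\begin{IEEEproof}
Suppose there is a certificate of degree at most $M$, and take $c,\beta$ from (R4). For $\omega\in\{0,1\}^M$ let $S_\omega$ be the union of $O$ and the sets $A_v$ with $\omega_v=1$. By (R1), each coordinate of $p(S_\omega)$ depends on at most one position of $\omega$. So each monomial of $f_W$ or $f_U$, evaluated at $p(S_\omega)$, depends on at most $M-1$ positions.

The sets $A_v$ affect disjoint sets of checks. Hence, if $\omega$ has $a$ ones, then $|S_\omega|=|O|+ka$ and $\Phi(S_\omega)=\Phi(O)+\lambda a$. Averaging~\eqref{eq:eval} over these $\omega$ gives
\[
1=(c-|O|-ka)\,\bar f_W(a)+(\beta-\Phi(O)-\lambda a)\,\bar f_U(a)\qquad(a=0,\dots,M),
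\]
where $\bar f_W$ and $\bar f_U$ are polynomials of degree at most $M-1$ by Lemma~\ref{lem:avg}. The right side has degree at most $M$ and equals $1$ at $M+1$ points, so it is identically $1$. But by (R4) it vanishes at $a=(c-|O|)/k$, a contradiction.
\end{IEEEproof}

\section{Separations from Planted Pairs}\label{sec:sep}
The two main theorems of~\cite{akb26} are now proved, so the separations derived there follow with their original constants. This section gives a direct route to linear growth that needs no special set $O$.

\subsection{Removing the Side Condition}
Condition (R4) asks two linear equations in one unknown to have a common solution. A pair of columns supplies a second unknown, since a support may use one of its columns or both.

\begin{theorem}[Planted pairs]\label{thm:pairs}
Let $\{i_v,i'_v\}$, $v\in[M]$, be $M\ge1$ disjoint pairs of columns such that no check meets two pairs. Suppose that $\Phi(\{i_v\})=\lambda_1$ and $\Phi(\{i_v,i'_v\})=\lambda_2$ for all $v$, where $\lambda_2\ne2\lambda_1$. Then $\degns(E^{\cnt}_{t,b}(H))\ge M+1$ for all $t\ge1$ and $b\ge0$.
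\end{theorem}
\begin{IEEEproof}
Suppose there is a certificate of degree at most $M$, and take $c=1$ and $\beta=0$. For $\omega\in\{0,1,2\}^M$ let $S_\omega$ consist of the first $\omega_v$ columns of $(i_v,i'_v)$, for every $v$. Again each coordinate of $p(S_\omega)$ depends on at most one position. Averaging~\eqref{eq:eval} over the words with $a_1$ ones and $a_2$ twos gives, by Lemma~\ref{lem:avg},
\[
1=(1-a_1-2a_2)\,\bar f_W(a_1,a_2)-(\lambda_1a_1+\lambda_2a_2)\,\bar f_U(a_1,a_2).
\]
This equation has total degree at most $M$ and holds for all integers $a_1,a_2\ge0$ with $a_1+a_2\le M$.

A nonzero polynomial of degree at most $M$ cannot vanish on this triangle. Indeed, expand it in the basis $\binom{a_1}{e_1}\binom{a_2}{e_2}$, $e_1+e_2\le M$, and evaluate at a coordinatewise minimal $(e_1,e_2)$ with nonzero coefficient; the value is that coefficient. So the equation holds identically. It fails where the lines $a_1+2a_2=1$ and $\lambda_1a_1+\lambda_2a_2=0$ meet, and they do meet because $\lambda_2\ne2\lambda_1$.
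\end{IEEEproof}

Two columns of weight $w$ with exactly one common check have $\lambda_1=w$ and $\lambda_2=2w-2$. So the lower bound of~\cite[Cor.~35]{akb26} holds without its set $O$, which is where paths and stars were needed.

\subsection{Matrices of Bounded Degree}
\begin{corollary}[Linear separation]\label{cor:sep}
Let $H$ have column weights at most $w$ and check degrees at most $d$, and let every column share a check with another column. Then, for all $t\ge1$ and $b\ge0$,
\[
\degns\big(E^{\cnt}_{t,b}(H)\big)\ge1+\frac{n}{2w^4d^2}.
\]
If also $t\le n$ and~\eqref{eq:problem} has no solution, then $\degns(E^{\loc}_{t,b}(H))\le t+b+1+\log_2d$.
\end{corollary}
\begin{IEEEproof}
Call two distinct columns adjacent if they share a check. At most $wd$ columns are equal or adjacent to a given one. Choose a maximal family of adjacent pairs such that no check meets two of them, and let $M'$ be its size. These pairs are disjoint. Every column lies in an adjacent pair, and by maximality that pair shares a check with a chosen pair. So every column is within two adjacency steps of one of the $2M'$ chosen columns, and $n\le2M'(wd)^2$.

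In each chosen pair put a column of largest weight first. Its two values then satisfy $1\le\lambda_1\le w$ and $0\le\lambda_2\le2\lambda_1-2$, since a shared check is even on the pair. There are $w^2$ such $(\lambda_1,\lambda_2)$, so Theorem~\ref{thm:pairs} applies with some $M\ge M'/w^2$. The local bound is Theorem~\ref{thm:local} with $2^K\le d$.
\end{IEEEproof}

The corollary covers cycle codes, all $(w,d)$-regular matrices with $d\ge2$, and all $w\times L$ arrays of circulant permutation matrices with $L\ge2$. It requires nothing of the girth, the minimum distance or the parity of $w$. Its constant is smaller than those obtained for particular families in~\cite{akb26}.

The hypothesis on shared checks cannot simply be dropped. For the identity matrix and $(t,b)=(1,0)$, the linear generators alone give $\sum_ix_i=1$, $\sum_ju_j=0$ and $x=u$, so the counting degree is one.

\subsection{Projective Planes}
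In a projective-plane code~\cite{kou01} any two columns share a check, so Theorems~\ref{thm:plant} and~\ref{thm:pairs} allow only $M=1$. The averaging argument still applies.

\begin{proposition}[Planes over finite fields]\label{prop:plane}
Let the columns of $H$ be the points, and its checks the lines, of the projective plane over $\F_\kappa$. Then $\degns(E^{\cnt}_{t,b}(H))\ge\lfloor\kappa/4\rfloor+1$ for all $t\ge1$ and $b\ge0$.
\end{proposition}
\begin{IEEEproof}
A line contains at most two points of the parabola $\{(\xi,\xi^2):\xi\in\F_\kappa\}$, and the chord through the points with parameters $\xi,\xi'$ has slope $\xi+\xi'$. Let $o$ be the point at infinity of slope $1$. The sets $\{\xi,1-\xi\}$ with $\xi\ne1-\xi$ give $M=\lfloor\kappa/2\rfloor$ disjoint pairs of points, and their chords are exactly the chords through $o$.

Define $S_\omega$ from these pairs as in the proof of Theorem~\ref{thm:pairs}, and add $o$ to it. It has $s=1+a_1+2a_2$ points. Exactly $a_2$ lines contain three of them and none contains four, so $\binom s2-2a_2$ lines contain two or three. As each point lies on $\kappa+1$ lines,
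\[
\Phi(S_\omega)=s(\kappa+1)-2\Big(\binom s2-2a_2\Big)=s(\kappa+2-s)+4a_2 .
\]

Take $c=1$ and $\beta=0$, and suppose a certificate has degree $D$ with $2D\le M$. Each coordinate of $p(S_\omega)$ depends on at most two positions, so Lemma~\ref{lem:avg} applies with $e=2D-2$. The average of~\eqref{eq:eval} is then an equation in $(a_1,a_2)$ of degree at most $2D\le M$, and it holds identically as before. At $a_1=(\kappa+1)/2$, $a_2=-(\kappa+1)/4$, the formulas above give $s=1$ and $\Phi=0$, so it reads $1=0$. Hence $2D>M$, which is the claim.
\end{IEEEproof}

Here $n=\kappa^2+\kappa+1$, and~\eqref{eq:problem} has no solution at $(t,b)=(1,0)$. For these parameters the counting degree is $\Omega(\sqrt n)$, while Theorem~\ref{thm:local} gives local degree $O(\log n)$.

\section{Discussion and Open Problems}
\emph{Why the encodings differ.} The obstructions are monomials, so reducing by them never raises degree. They confine $(x,u)$ to a set on which every function has degree at most $t+b$. The counters instead impose equations on two totals. After averaging over the planted sets, a certificate of low degree would exclude all rational solutions of those equations, including negative and fractional ones.

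\emph{Open problems.}
\begin{enumerate}
\item The best dependence on $w$ and $d$ in Corollary~\ref{cor:sep}.
\item The true order of the counting degree in Proposition~\ref{prop:plane} at $(t,b)=(1,0)$.
\end{enumerate}

\section{Conclusion}
The local upper bound of~\cite{akb26} follows from one interpolation, and its planting lower bound from one average, with no loss in hypotheses or constants. With a second parameter, the same average gives a linear lower bound for every matrix of bounded column weight and check degree in which each column shares a check with another.

\begin{thebibliography}{12}
\bibitem{richardson03}
T.~Richardson, ``Error floors of LDPC codes,'' in \emph{Proc. 41st Allerton Conf. Commun., Control, Comput.}, 2003.

\bibitem{beame96}
P.~Beame, R.~Impagliazzo, J.~Kraj\'{\i}\v{c}ek, T.~Pitassi, and P.~Pudl\'ak, ``Lower bounds on Hilbert's Nullstellensatz and propositional proofs,'' \emph{Proc. London Math. Soc.}, vol.~73, pp.~1--26, 1996.

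\bibitem{akb26}
M.~Aliasgari, H.~Khodaiemehr, and K.~Bagheri, ``Encoding-sensitive Nullstellensatz certificates for syndrome exclusion in LDPC codes: Sharp local bounds and a linear separation,'' arXiv:2610.32171, 2026.

\bibitem{moran15}
S.~Moran and C.~Rashtchian, ``Shattered sets and the Hilbert function,'' arXiv:1511.08245, 2015.

\bibitem{mastrolilli26}
M.~Mastrolilli, ``Vanishing ideals and the computational tractability of sum-of-squares over Boolean domains,'' arXiv:2609.37929, 2026.

\bibitem{minsky69}
M.~Minsky and S.~Papert, \emph{Perceptrons}. Cambridge, MA: MIT Press, 1969.

\bibitem{sherstov19}
A.~A. Sherstov and P.~Wu, ``Near-optimal lower bounds on the threshold degree and sign-rank of $\mathrm{AC}^0$,'' arXiv:1901.00988, 2019.

\bibitem{ips99}
R.~Impagliazzo, P.~Pudl\'ak, and J.~Sgall, ``Lower bounds for the polynomial calculus and the Gr\"obner basis algorithm,'' \emph{Comput. Complexity}, vol.~8, pp.~127--144, 1999.

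\bibitem{grigoriev01}
D.~Grigoriev, ``Complexity of Positivstellensatz proofs for the knapsack,'' \emph{Comput. Complexity}, vol.~10, pp.~139--154, 2001.

\bibitem{fstw16}
M.~A. Forbes, A.~Shpilka, I.~Tzameret, and A.~Wigderson, ``Proof complexity lower bounds from algebraic circuit complexity,'' arXiv:1606.05050, 2016.

\bibitem{potechin17}
A.~Potechin, ``Sum of squares lower bounds from symmetry and a good story,'' arXiv:1711.11469, 2017.

\bibitem{kou01}
Y.~Kou, S.~Lin, and M.~P.~C. Fossorier, ``Low-density parity-check codes based on finite geometries: A rediscovery and new results,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~7, pp.~2711--2736, 2001.
\end{thebibliography}

\end{document}
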